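# Saddle-Point Criteria of Continuous Time Programming with Single and Joint Inputs

Claude

*Autonomous unpublished manuscript*

Concave continuous time programs with Volterra constraints are studied under sign conditions that make inaction feasible. Differentiability is not assumed, and multipliers are measurable functions that need not be integrable. If each activity draws on a single resource and outputs add across activities, then strict feasibility almost everywhere yields a Kuhn-Tucker saddle point at every optimal solution. With joint inputs this is false. For two or more constraints, a given almost everywhere positive right-hand side, and a given majorant of the kernel, the saddle-point theorem holds for all data exactly when a scalar integral inequality has only the zero solution. When the majorant is bounded away from zero, a weaker condition is exact for the pointwise maximum principle.

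## 1. INTRODUCTION

Singh and Farr [11] studied saddle points of the following extension of the continuous linear programs of Tyndall [12]. We allow $\phi$ and $f$ to depend on time.

MAXIMIZATION PROBLEM (MP). Maximize

$$l(z)=\int_0^T\phi(t,z(t))\,dt$$

over bounded measurable $z:[0,T]\to R^n_+$ subject to the $m$ constraints

$$H(z)(t):=f(t,z(t))-c(t)-\int_0^t g(s,t,z(s))\,ds\le 0\qquad\text{a.e. on }[0,T].$$

One may regard $f$ as the input of resources, $c$ as the endowment, and $g$ as the output of earlier activity.

Two features of [11] suggest our question. The saddle-point problems posed there admit arbitrary nonnegative functions as multipliers. Also, Theorem 6 there introduces the conditions $f(0)=0$, $c\ge0$, $g\ge0$, but only in order to correct a solution on a null set. The necessity theorem of [11] claims a bounded multiplier under Karlin's constraint qualification. Its proof represents a functional on $L^\infty$ by a bounded function, and the claim fails for maximizing $\int z$ subject to $z(t)^2\le t$, where the only multiplier is $1/(2\sqrt t)$. That multiplier is still a function. We ask when the three sign conditions guarantee a multiplier that is a measurable function.

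In the linear case Levinson [8] and Grinold [6] obtained multipliers from uniform conditions on the matrices. For constraints without the integral term, Arutyunov, Zhukovskiy, and Marinković [1] corrected Zalmai's theorem of the alternative [14] by adding a regularity condition, and Jović and Marinković [7] gave saddle-point criteria. For smooth constraints of that kind, Moreira, do Monte, and de Oliveira [9] found the weakest qualification under which asymptotic Kuhn-Tucker points have bounded multipliers.

Constraints with memory are closer to the mixed constraints of optimal control. Clarke and de Pinho [4] treat these under a bounded slope condition with integrable coefficients. Without regularity, singular multipliers appear; see Dmitruk and Osmolovskii [5]. The closest work known to us is that of Becerril and Cortez [2]. For one smooth mixed constraint they give conditions under which the singular multiplier vanishes. They also find an integrability threshold for the reciprocal of the control derivative, and an asymmetry between the two ends of the time interval.

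Our aim is to answer the question under the sign conditions and the concavity and boundedness assumptions of Section 2. Let $\kappa(s,t)$ be a majorant of $g$ as specified there, and let $\gamma=\min_i c_i$. We prove the following.

(a) Suppose that each activity uses one resource and outputs add across activities, as is automatic when $m=1$. If some $z_0$ has $H(z_0)<0$ a.e., then every solution of MP has a saddle-point multiplier (Theorem 3). No uniformity is required.

(b) Let $m\ge2$ and $\gamma>0$ a.e. Saddle-point multipliers exist at all solutions of all problems with the given $c$ and $\kappa$ if and only if

$$\gamma(t)w(t)\le\int_0^t\kappa(s,t)\,(w(s)-w(t))^+\,ds,\qquad 0\le w\le1,\tag{1}$$

has only the zero solution. If $\inf\kappa>0$, the pointwise maximum principle holds for all these problems if and only if (1) has no nonzero solution vanishing near $t=0$ (Theorems 5 and 7). Linear programs with one variable suffice for the converses.

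(c) For $\kappa=(t-s)^{\alpha-1}$, $0<\alpha\le1$, and $\gamma$ monotone to the right of each point, both conditions in (b) become integral tests (Theorem 9). For bounded kernels, $\gamma=t/\log(1/t)$ and $\gamma=(T-t)^2$ always give saddle points, although $1/\gamma$ is not integrable. The functions $t/\log^2(1/t)$ and $t^2$ do not.

Removing the singular part of a price functional by altering a plan on small sets is an established idea; see Bewley [3] and Rockafellar and Wets [10]. In MP such an alteration reduces later supplies and forces further alterations. The main work below is to decide whether their total effect tends to zero. For this we use the potentials and least superharmonic majorants of Markov chain theory.

## 2. SUFFICIENT CONDITIONS FOR MULTIPLIERS

Let $D^n_+$ be the set of bounded measurable functions from $[0,T]$ to $R^n_+$. Fix a measurable $\kappa(s,t)\ge0$, $0\le s<t\le T$, with $\sup_t\int_0^t\kappa(s,t)\,ds<\infty$. Throughout we assume

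A1. $\phi(t,\zeta)$, $f(t,\zeta)$, and $g(s,t,\zeta)$ are measurable in the time variables and continuous in $\zeta\in R^n_+$. In $\zeta$, the functions $\phi$ and $g_i$ are concave and the $f_i$ are convex.

A2. $c$ is bounded and measurable. For each $R$ there is an $M$ such that $|\phi|\le M$, $|f_i|\le M$, and $g_i\le M\kappa(s,t)$ whenever $|\zeta|\le R$.

A3. $f(t,0)\le0$, $c(t)\ge0$, and $g(s,t,\zeta)\ge0$.

*Note.* Measurable means Borel measurable. Relations between functions of $t$ hold a.e., vector inequalities are componentwise, and a prime denotes transposition. The choice $\kappa=1$ covers all $g$ that are bounded for bounded $\zeta$.

For measurable $u:[0,T]\to R^m_+$ and bounded measurable $h$, put

$$\langle u,h\rangle=\int_0^T u'h^+\,dt-\int_0^T u'h^-\,dt,$$

with the value $+\infty$ whenever the first integral is infinite. Let $F(z,u)=-l(z)+\langle u,H(z)\rangle$.

THE KUHN-TUCKER SADDLE-POINT PROBLEM (KTSP). Given a solution $\bar z$ of MP, find a measurable $\bar u:[0,T]\to R^m_+$ such that $F(\bar z,u)\le F(\bar z,\bar u)\le F(z,\bar u)$ for all measurable $u\ge0$ and all $z\in D^n_+$.

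We call such a $\bar u$ a *saddle-point multiplier*. An equivalent requirement is

$$l(z)-l(\bar z)\le\langle\bar u,H(z)\rangle\qquad\text{for all }z\in D^n_+.\tag{2}$$

Indeed, both the first saddle inequality with $u=0$ and (2) with $z=\bar z$ force $\bar u'H(\bar z)=0$ a.e. Given this, the first saddle inequality is automatic and the second is (2).

We call a measurable $\bar u\ge0$ a *pointwise multiplier* if $\bar u'H(\bar z)=0$ a.e. and, for almost every $s$, the function

$$L(s,\zeta)=\phi(s,\zeta)-\bar u(s)'f(s,\zeta)+\int_s^T\bar u(t)'g(s,t,\zeta)\,dt$$

is finite on $R^n_+$ and attains its maximum at $\zeta=\bar z(s)$.

KARLIN'S CONSTRAINT QUALIFICATION. For every measurable $u\ge0$ that is not a.e. zero, there is a $z\in D^n_+$ with $\langle u,H(z)\rangle<0$.

*Remark.* The qualification holds if $H(z_0)<0$ a.e. for some $z_0$. Since $H(0)\le-c$, it holds whenever $c>0$ a.e. Under it, a nonzero Fritz John pair $(r_0,r)\ge0$, meaning one with $r_0(l(z)-l(\bar z))\le\langle r,H(z)\rangle$ for all $z$, must have $r_0>0$. Such a pair then exists if and only if KTSP is solvable.

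**LEMMA 1.** *Let $\bar z$ solve MP. Suppose $\bar u\ge0$ satisfies the inequality in (2) for every $z$ that agrees with $\bar z$ on some interval $[0,\varepsilon)$, $\varepsilon>0$. Then $\bar u$ is a pointwise multiplier. In particular, every saddle-point multiplier is a pointwise multiplier.*

*Proof.* The choice $z=\bar z$ gives $\bar u_iH_i(\bar z)=0$ a.e. for each $i$. Write $\Pi(s,\zeta)\in[0,\infty]$ for the integral in the definition of $L$. It is nondecreasing in $\zeta$, because a nonnegative concave function on $R^n_+$ is nondecreasing.

Fix $\varepsilon>0$, $\zeta\in R^n_+$, and a measurable $E\subset[\varepsilon,T]$ on which $\bar u$ is bounded. Let $z$ equal $\bar z$ on $[0,\varepsilon)$, $\zeta$ on $E$, and $0$ elsewhere. By A3, for $t\ge\varepsilon$,

$$H(z)(t)\le 1_E(t)f(t,\zeta)-\int_{E\cap[0,t]}g(s,t,\zeta)\,ds.$$

Hence (2) and Tonelli's theorem give $\int_E\Pi(s,\zeta)\,ds<\infty$. Take $\zeta=(R,\dots,R)$ with $R=1,2,\dots$. It follows that $\Pi(s,\bar z(s))$ is integrable over $E$. It also follows that, for almost every $s$, $\Pi(s,\cdot)$ is finite, and hence continuous by dominated convergence.

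Now let $z$ equal $\zeta$ on $E$ and $\bar z$ elsewhere. Fubini's theorem applies and turns (2) into

$$\int_E[L(s,\zeta)-L(s,\bar z(s))]\,ds\le0.$$

Varying $E$, $\varepsilon$, and rational $\zeta$ proves the lemma. ∎

Call $z\in D^n_+$ *trimmable* if the following holds for every decreasing sequence of measurable sets $E_k$ with null intersection. There are uniformly bounded $z_k\in D^n_+$ and measurable $\theta_{ik}:[0,T]\to[0,1]$ such that

$$z_k\to z,\qquad\theta_{ik}\to1,\qquad\theta_{ik}=0\text{ on }E_k,\qquad H_i(z_k)\le\theta_{ik}H_i(z)\tag{3}$$

for $i=1,\dots,m$, the limits being a.e.

**LEMMA 2.** *Let $\bar z$ solve MP, and suppose $H(z_0)<0$ a.e. for some $z_0\in D^n_+$. Then there is a measurable $\bar u\ge0$ that satisfies the inequality in (2) for every trimmable $z$.*

*Proof.* Put $e=-H(z_0)$. Let $W$ be the set of $(p,\rho)\in(L^\infty)^m\times R$ such that some $z\in D^n_+$ satisfies $\rho\le l(z)$ and $H_i(z)\le p_ie_i$ for all $i$. By A1, $W$ is convex. It contains every $(p,\rho)$ with $\|p\|_\infty\le1$ and $\rho\le l(z_0)$, so it has interior points. The point $(0,l(\bar z))$ is not one of them, since $\bar z$ is optimal. Hence there are a continuous linear functional $\Lambda$ and a number $\lambda$, not both zero, with

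$$\lambda(\rho-l(\bar z))\le\Lambda(p)\qquad\text{for all }(p,\rho)\in W.$$

Since $\rho$ may be decreased and $p$ increased, $\lambda\ge0$ and $\Lambda$ is positive. If $\lambda=0$, then $\Lambda\ge0$ on the unit ball, and so $\Lambda=0$. We may therefore take $\lambda=1$.

Apply the Yosida-Hewitt decomposition [13] in each component. It gives an integrable $\pi\ge0$ and decreasing sets $N_k$, with measures tending to zero, such that $\Lambda(p)=\int\pi'p\,dt$ whenever $p$ vanishes on some $N_k$. Set $\bar u_i=\pi_i/e_i$.

Let $z$ be trimmable and $h=H(z)$. We may assume $\int\bar u'h^+\,dt<\infty$. The sets

$$E_k=N_k\cup\{t:|h_i(t)|>ke_i(t)\text{ for some }i\}$$

decrease and have null intersection. Choose $z_k$ and $\theta_{ik}$ as in (3). The function $p$ with $p_i=\theta_{ik}h_i/e_i$ is bounded and vanishes on $N_k$, and $(p,l(z_k))\in W$. Thus

$$l(z_k)-l(\bar z)\le\sum_i\int_0^T\theta_{ik}\bar u_ih_i\,dt.$$

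Now let $k\to\infty$. Use dominated convergence for $l(z_k)$ and for the positive parts on the right, and Fatou's lemma for the negative parts. This gives (2). ∎

We say that MP has *single inputs* if $\zeta$ splits into blocks $(\zeta^1,\dots,\zeta^m)$ such that $f_i$ depends only on $(t,\zeta^i)$ and

$$g(s,t,\zeta)=\sum_{j=1}^m g^j(s,t,\zeta^j),$$

where each $g^j$ is nonnegative and has the properties required of $g$ in A1. A block may produce any of the resources, and $\phi$ need not be separable. Every problem with $m=1$ has single inputs.

**THEOREM 3.** *Suppose MP has single inputs and $H(z_0)<0$ a.e. for some $z_0\in D^n_+$. Then every solution of MP has a saddle-point multiplier.*

*Proof.* By Lemma 2 it is enough to show that every $z\in D^n_+$ is trimmable. Put $h=H(z)$, $G_{ij}(s,t)=g^j_i(s,t,z^j(s))$, and

$$d_i(t)=c_i(t)+h_i^+(t)+\sum_j\int_0^tG_{ij}(s,t)\,ds.$$

Then $f_i(t,z(t))=d_i(t)-h_i^-(t)$. For bounded measurable $w=(w_1,\dots,w_m)$ define

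$$(Qw)_i(t)=\frac1{d_i(t)}\sum_j\int_0^tG_{ij}(s,t)w_j(s)\,ds,\qquad\rho_i(t)=\frac{h_i^+(t)}{d_i(t)},$$

both being $0$ where $d_i=0$. The operator $Q$ is positive and linear, and $\rho\le\mathbf 1-Q\mathbf 1$. By telescoping, $\sum_{\nu\ge0}Q^\nu\rho\le\mathbf 1$.

Given the sets $E_k$, let

$$w_k=\sum_{\nu\ge0}Q^\nu(1_{E_k}\rho).$$

Then $0\le w_k\le\mathbf 1$. Each term of the series tends to zero a.e. as $k\to\infty$, by dominated convergence and induction on $\nu$. The terms are dominated by $Q^\nu\rho$, so $w_k\to0$ a.e. The identity $w_k=1_{E_k}\rho+Qw_k$ gives

$$d_iw_{ki}=1_{E_k}h_i^++\sum_j\int_0^tG_{ij}(s,t)w_{kj}(s)\,ds.$$

This also holds where $d_i=0$, since both sides then vanish.

Define $z_k$ by $z_k^j=(1-w_{kj})z^j$. By A1 and A3, scaling in this way gives $f_i(t,z_k(t))\le(1-w_{ki}(t))f_i(t,z(t))$ and $g_i^j(s,t,z_k^j(s))\ge(1-w_{kj}(s))G_{ij}(s,t)$. Therefore

$$\begin{aligned}H_i(z_k)&\le h_i-w_{ki}(d_i-h_i^-)+\sum_j\int_0^tG_{ij}(s,t)w_{kj}(s)\,ds\\&=(1-1_{E_k})h_i^+-(1-w_{ki})h_i^-.\end{aligned}$$

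Let $\theta_{ik}=0$ on $E_k$. Off $E_k$, let $\theta_{ik}=1$ where $h_i>0$ and $\theta_{ik}=1-w_{ki}$ elsewhere. Then (3) holds. ∎

For general inputs we scale all components of $z$ by the same factor. If $w:[0,T]\to[0,1]$ is measurable, A1 and A3 give

$$H_i((1-w)z)(t)\le(1-w(t))H_i(z)(t)-c_i(t)w(t)+\int_0^t(w(s)-w(t))\,g_i(s,t,z(s))\,ds.\tag{4}$$

*Remark.* Take $w(t)=t/T$ in (4). If some feasible $z$ has $c(t)+\int_0^tg(s,t,z(s))\,ds>0$ a.e., then $z_0=(1-t/T)z$ satisfies $H(z_0)<0$ a.e. Thus Theorem 3 can apply even when $c\equiv0$.

Suppose now that $\gamma=\min_ic_i>0$ a.e. A *cascade* is a measurable solution $w$ of (1) that is not a.e. zero. It is *late* if it vanishes on $[0,\varepsilon)$ for some $\varepsilon>0$. One may read $w(t)$ as a fractional cut in activity which earlier cuts can force, with no outside cause. The notion depends only on $\gamma$ and $\kappa$.

**LEMMA 4.** *Suppose $w$ is not a.e. zero and satisfies (1) with $\kappa$ replaced by $M\kappa$. Then there is a cascade $\tilde w\le w$.*

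*Proof.* Choose $0<\delta<1$ with $\delta M\le1$, and put $\tilde w=(w-(1-\delta)\operatorname{ess\,sup}w)^+$. At almost every $t$ with $\tilde w(t)>0$ we have $\tilde w(t)\le\delta w(t)$ and $(\tilde w(s)-\tilde w(t))^+=(w(s)-w(t))^+$ for all $s$. So (1) holds for $\tilde w$ at these points, and it is trivial where $\tilde w(t)=0$. ∎

**THEOREM 5 (Sufficiency).** *Let $c>0$ a.e., and let $\bar z$ solve MP.*

(i) *If there is no cascade, then $\bar z$ has a saddle-point multiplier.*

(ii) *If there is no late cascade, then $\bar z$ has a pointwise multiplier.*

*Proof.* Let $\bar u$ be given by Lemma 2 with $z_0=0$. Let $\varepsilon\ge0$, and suppose no cascade vanishes on $[0,\varepsilon)$. We show that every $z$ with $H(z)\le0$ on $[0,\varepsilon)$ is trimmable. The case $\varepsilon=0$ gives (i). The cases $\varepsilon>0$, together with Lemma 1, give (ii).

Define

$$P_iw(t)=\frac{\int_0^tg_i(s,t,z(s))w(s)\,ds}{c_i(t)+\int_0^tg_i(s,t,z(s))\,ds},\qquad Sw=\max_iP_iw.$$

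The operator $S$ is monotone, $S1\le1$, and $S$ commutes with bounded a.e. limits. Given the sets $E_k$, let $\chi_k$ be the indicator of $E_k\cap[\varepsilon,T]$. Iterate the map $w\mapsto\max(\chi_k,Sw)$, starting from $w=0$. The iterates increase to a function $w_k$ with

$$w_k=\max(\chi_k,Sw_k),\qquad0\le w_k\le1,\qquad w_k=0\text{ on }[0,\varepsilon).$$

Since $\chi_k$ decreases to zero a.e., the $w_k$ decrease to a function $w$ with $w=Sw$.

For almost every $t$, choose $i$ with $w(t)=P_iw(t)$. With $M$ as in A2,

$$\gamma(t)w(t)\le c_i(t)w(t)=\int_0^tg_i(s,t,z(s))(w(s)-w(t))\,ds\le M\int_0^t\kappa(s,t)(w(s)-w(t))^+\,ds.$$

As $w$ vanishes on $[0,\varepsilon)$, Lemma 4 and the hypothesis force $w=0$ a.e.

Put $z_k=(1-w_k)z$. The inequality $w_k\ge P_iw_k$ says that the last two terms of (4), with $w_k$ in place of $w$, have a nonpositive sum. Hence $H(z_k)\le(1-w_k)H(z)$. The right side is nonpositive on $E_k$, because $w_k=1$ on $E_k\cap[\varepsilon,T]$ and $H(z)\le0$ on $[0,\varepsilon)$. Thus (3) holds with $\theta_{ik}=(1-w_k)(1-1_{E_k})$. ∎

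*Remark.* Consider linear data $\phi=a(t)'\zeta$, $f=B(t)\zeta$, $g=K(t,s)\zeta$. By Lemma 1, a saddle-point multiplier satisfies the dual constraints

$$B(s)'\bar u(s)\ge a(s)+\int_s^TK(t,s)'\bar u(t)\,dt.$$

The choices $z=0$ and $z=2\bar z$ in (2) give $\int c'\bar u\,dt=l(\bar z)$. In Theorem 5, $B$ can be any bounded measurable matrix. The multiplier need not be integrable: for maximizing $\int z$ subject to $tz(t)\le t$ it is $1/t$.

## 3. NECESSARY CONDITIONS FOR MULTIPLIERS

Let $m\ge2$ and $c>0$ a.e. After changing $c$ on a null set, we may assume $c>0$ everywhere. Choose measurable indices $i(t)\ne j(t)$ with $c_{i(t)}(t)=\gamma(t)$, and put $\eta(t)=c_{j(t)}(t)$.

Suppose we are given a measurable kernel $0\le K(s,t)\le M\kappa(s,t)$ and a measurable $w:[0,T]\to[0,1]$, not a.e. zero, with

$$\gamma(t)w(t)\le\int_0^tK(s,t)(w(s)-w(t))\,ds.\tag{5}$$

Any cascade provides such a pair: take $K=\kappa$ where $w(s)>w(t)$ and $K=0$ elsewhere. Define

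$$\beta(t)=\gamma(t)+\int_0^tK(s,t)\,ds,\qquad Py(t)=\frac1{\beta(t)}\int_0^tK(s,t)y(s)\,ds,\qquad\sigma=\frac\gamma\beta=1-P1.$$

Note that $0<\sigma\le1$.

**LEMMA 6.** *The functions $P^\nu1$ decrease to a function $q$ with $Pq=q$, $0\le q\le1$, and $\int q\,dt>0$. If $y$ is bounded and measurable, $y\le Py$, and $y\le P(\xi+C\sigma)$ for constants $\xi$ and $C$, then $y\le\xi q$.*

*Proof.* Since $P$ is positive and $P1\le1$, the sequence decreases. Dominated convergence gives $Pq=q$. Inequality (5) says that $w\le Pw$. Hence $w\le P^\nu w\le P^\nu1$, and so $q\ge w$. Finally,

$$y\le P^{\nu-1}y\le P^\nu(\xi+C\sigma)=\xi P^\nu1+C(P^\nu1-P^{\nu+1}1),$$

and the right side tends to $\xi q$. ∎

In the next theorem, "problem" means an instance of MP that satisfies A1-A3 with the given $c$ and $\kappa$. All such problems satisfy Karlin's constraint qualification.

**THEOREM 7.** *Let $m\ge2$ and $c>0$ a.e. The following are equivalent.*

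(a) *There is no cascade.*

(b) *Every solution of every problem has a saddle-point multiplier.*

(c) *Statement* (b) *holds for linear problems with $n=1$.*

(d) *Statement* (b) *holds for problems with $n=m$, $f(t,\zeta)=\zeta$, and $\phi(t,\zeta)=\zeta_1+\dots+\zeta_m$.*

*If $\inf\kappa>0$, the following are also equivalent to one another.*

(e) *There is no late cascade.*

(f) *Every solution of every problem has a pointwise multiplier.*

(g) *Statement* (f) *holds for linear problems with $n=1$.*

*Proof.* Theorem 5 gives (a) ⇒ (b) and (e) ⇒ (f). The implications from (b) to (c) and (d), and from (f) to (g), are trivial. We prove the other three by constructing counterexamples from a cascade $w$ and its kernel $K$.

*(c) ⇒ (a).* Maximize $\int z\,dt$, with constraints number $i(t)$ and $j(t)$ given by

$$\beta(t)z(t)\le\gamma(t)+\int_0^tK(s,t)z(s)\,ds,\qquad\frac{\eta(t)}{1+\sigma(t)}\,z(t)\le\eta(t).\tag{6}$$

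All other components of $f$ and $g$ are zero. With $z=1+y$, the constraints read $y\le Py$ and $y\le\sigma$. They imply $y\le P\sigma$, so Lemma 6 with $\xi=0$ gives $y\le0$. Hence $\bar z\equiv1$ is optimal.

At $\bar z$ every constraint other than number $i(t)$ is slack. A saddle-point multiplier must therefore vanish in those components. For $z=1+q$, constraint $i(t)$ holds with equality, so $\langle\bar u,H(z)\rangle=0$. But $l(z)-l(\bar z)=\int q\,dt>0$, contrary to (2).

*(d) ⇒ (a).* Take $f$ and $\phi$ as in (d), and put

$$X(s,\zeta)=\min\left\{\frac{\zeta_{i(s)}}{\beta(s)},\ \frac{(1+\sigma(s))\,\zeta_{j(s)}}{\eta(s)},\ 2\right\}.$$

Let $g_{i(t)}(s,t,\zeta)=K(s,t)X(s,\zeta)$, with the other components zero. Then A1-A3 hold.

Let $z$ be feasible. Then $z_r(t)\le c_r(t)$ for $r\ne i(t)$. The function $y(t)=z_{i(t)}(t)/\beta(t)-1$ satisfies

$$-1\le y\le P\min(y,\sigma)\le1.$$

By Lemma 6, $y\le0$. Define $\bar z_{i(t)}(t)=\beta(t)$ and $\bar z_r(t)=c_r(t)$ for $r\ne i(t)$. Then $X(s,\bar z(s))=1$ and $H(\bar z)=0$. So $\bar z$ is the largest feasible function, and it is optimal.

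Suppose $\bar u$ satisfies (2), and write $v(t)=\bar u_{j(t)}(t)$. On a measurable set $E$, lower component $j(t)$ of $\bar z$ from $\eta$ to $\eta/(1+\sigma)$. This leaves $X$ equal to $1$, so (2) gives

$$\int_E(v-1)\frac{\eta\sigma}{1+\sigma}\,dt\le0.$$

Hence $v\le1$ a.e.

Next obtain $z$ from $\bar z$ by raising component $i(t)$ to $\beta(1+q)$ and component $j(t)$ to $2\eta$. Then $X(s,z(s))=1+q(s)$. Component $j(t)$ of $H(z)$ equals $\eta$, and the other components vanish. Therefore

$$l(z)-l(\bar z)=\int_0^T(\beta q+\eta)\,dt>\int_0^Tv\eta\,dt=\langle\bar u,H(z)\rangle,$$

contrary to (2).

*(g) ⇒ (e).* Let $w$ vanish on $[0,\varepsilon)$. Then $K(s,t)=0$ for $s<\varepsilon$. On $[0,\varepsilon)$ we thus have $\beta=\gamma$ and $q=0$. Choose $\lambda$ with $0<\lambda\varepsilon<\int q\,dt$, and maximize

$$l(z)=-\lambda\int_0^\varepsilon z\,dt+\int_\varepsilon^Tz\,dt.$$

Use the constraints (6), except that for $t\ge\varepsilon$ the right side of constraint $j(t)$ is replaced by

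$$\eta(t)(1+\xi),\qquad\text{where }\xi=\frac1\varepsilon\int_0^\varepsilon z(s)\,ds.$$

This adds a bounded nonnegative linear kernel, which A2 permits because $\inf\kappa>0$.

A feasible $z=1+y$ has $z\le1$ on $[0,\varepsilon)$, so $0\le\xi\le1$. It also has $y\le Py$ and $y\le\xi+2\sigma$. By Lemma 6, $y\le\xi q$, and hence

$$l(z)\le T-\varepsilon+\xi\left(\int_0^Tq\,dt-\lambda\varepsilon\right).$$

The function $\bar z=1+q$ is feasible and attains this bound with $\xi=1$. It is therefore optimal.

Again every constraint other than number $i(t)$ is slack; for $t\ge\varepsilon$ this follows from $1+q<2(1+\sigma)$. A pointwise multiplier vanishes in the slack components. For almost every $s<\varepsilon$ it would therefore give

$$L(s,\zeta)=-\bigl(\lambda+\bar u_{i(s)}(s)\gamma(s)\bigr)\zeta.$$

This is strictly decreasing in $\zeta$, so it is not maximized at $\bar z(s)=1$. ∎

By the remark on Karlin's qualification, these counterexamples have no nonzero Fritz John saddle-point multipliers either. In (d) the inputs $f$ have the single-input form, but $g$ is not additive across blocks. So additivity cannot be omitted from Theorem 3. The next two examples show that its other hypotheses are needed even when $m=n=1$. In both, $\kappa=1$ and $T=1$.

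*Example 1 (Karlin's qualification cannot replace strict feasibility).* Let $\omega(\zeta)=\zeta\log(e/\zeta)$ on $(0,1]$, with $\omega(0)=0$ and $\omega(\zeta)=1$ for $\zeta\ge1$. Maximize $\int z\,dt$ subject to

$$z(t)\le\int_0^t\omega(z(s))\,ds.$$

The right side $Z$ satisfies $dZ/dt\le\omega(Z)$ and $Z(0)=0$. Since $\int_0d\zeta/\omega(\zeta)=\infty$, we get $Z=0$. So $\bar z=0$ is the only feasible function.

Given a nonzero $u\ge0$, choose a set $E$ of positive measure on which $u(s)$ is bounded and $\int_s^1u\,dt$ is bounded away from zero. Since $\omega(\delta)/\delta\to\infty$ as $\delta\downarrow0$, we have $\langle u,H(\delta1_E)\rangle<0$ for small $\delta$. Thus Karlin's qualification holds.

A pointwise multiplier would make $\zeta=0$ a maximizer of $(1-\bar u(s))\zeta+\omega(\zeta)\int_s^1\bar u\,dt$. This forces the integral to vanish for almost every $s$, so $\bar u=0$ a.e. But then $\zeta=0$ is not a maximizer. By Lemma 1 there is no saddle-point multiplier either.

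*Example 2 (the condition $g\ge0$ cannot be dropped).* Maximize $\int z\,dt$ subject to $0\le1-\int_0^tz(s)\,ds$. At the solution $\bar z\equiv1$ the constraint is slack for $t<1$. A multiplier would have to vanish, and then (2) fails for $z\equiv2$.

## 4. TESTS FOR CASCADES

We continue to assume $\gamma>0$ a.e. If production has a time lag $\delta>0$, so that $\kappa(s,t)=0$ for $t-s<\delta$, there is no cascade. Indeed, (1) forces $w=0$ on $[0,\delta]$, then on $[0,2\delta]$, and so on. We now treat kernels without a lag.

**LEMMA 8.** *Let $a$ and $b$ be bounded, measurable, and nonnegative on $[0,T]$. Put $A(t)=\int_0^ta\,ds$, and suppose $A(T)>0$ and*

$$\int_{\{A>0\}}\frac{ab}{A^2}\,dt<\infty.$$

*Then there is a measurable $w:[0,T]\to[0,1]$, not a.e. zero and vanishing where $A=0$, such that*

$$b(t)w(t)\le\int_0^ta(s)(w(s)-w(t))\,ds.$$

*Proof.* Let $\tau$ be the last zero of $A$, so that $a=0$ a.e. on $[0,\tau]$. For $t>\tau$ put

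$$I(t)=\int_\tau^t\frac{ab}{A^2}\,ds,\qquad v(t)=I(t)+\frac{b(t)}{A(t)}.$$

Tonelli's theorem gives $\int_\tau^taI\,ds=A(t)I(t)-\int_\tau^tab/A\,ds$. Hence $\int_\tau^tav\,ds=A(t)I(t)$. Since $I(t)\to0$ as $t\downarrow\tau$, the set $\{v<1\}$ has positive measure.

Let $w=(1-v)^+$ on $(\tau,T]$ and $w=0$ elsewhere. Where $w(t)=0$ the inequality is trivial. Where $w(t)>0$,

$$\int_0^ta(s)(w(s)-w(t))\,ds\ge\int_\tau^ta(s)(v(t)-v(s))\,ds=b(t)\ge b(t)w(t).\qquad∎$$

**THEOREM 9.** *Let $\kappa(s,t)=(t-s)^{\alpha-1}$ with $0<\alpha\le1$, and let $\gamma>0$ a.e. For $0\le\tau<T$ put*

$$J(\tau)=\int_\tau^T\frac{\gamma(t)}{(t-\tau)^{1+\alpha}}\,dt.$$

(i) *If $J(\tau)<\infty$, there is a cascade vanishing on $[0,\tau]$.*

(ii) *Let $w$ be a cascade, and let $\tau$ be the essential infimum of the set $\{w>0\}$. For $0<\delta\le T-\tau$, let $\gamma_*$ be the nondecreasing rearrangement on $(0,\delta)$ of the restriction of $\gamma$ to $[\tau,\tau+\delta]$. Then $\int_0^\delta\gamma_*(x)x^{-1-\alpha}\,dx<\infty$.*

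(iii) *Suppose that for each $\tau\in[0,T)$, $\gamma$ is monotone on some interval $(\tau,\tau+\delta)$. Then there is no cascade if and only if $J(\tau)=\infty$ for all $\tau\in[0,T)$. There is no late cascade if and only if $J(\tau)=\infty$ for all $\tau\in(0,T)$.*

*Proof.* (i) Apply Lemma 8 with $a=1_{(\tau,T]}$ and $b(t)=a(t)\gamma(t)|t-\tau|^{1-\alpha}$. Since $(t-\tau)^{\alpha-1}\le(t-s)^{\alpha-1}$ for $\tau<s<t$, the resulting $w$ satisfies (1).

(ii) Let $w^*$ be the nonincreasing rearrangement on $(0,\delta)$ of the restriction of $w$ to $[\tau,\tau+\delta]$. By the choice of $\tau$, there is an $x_0$ with $\mu:=w^*(x_0)>0$. The function

$$\Psi(\rho)=\int_0^\delta y^{\alpha-1}(w^*(y)-\rho)^+\,dy$$

is nonincreasing. By (1) and the Hardy-Littlewood rearrangement inequality, $\gamma(t)w(t)\le\Psi(w(t))$ a.e. on $[\tau,\tau+\delta]$.

For $x<x_0$, the set of points of this interval where $w\ge w^*(x)$ has measure at least $x$. On that set $\gamma\le\Psi(w^*(x))/\mu$. Hence

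$$\gamma_*(x)\le\frac{\Psi(w^*(x))}{\mu}\qquad\text{for almost every }x<x_0.$$

The average $V(x)=\alpha x^{-\alpha}\int_0^xy^{\alpha-1}w^*(y)\,dy$ takes values in $[0,1]$ and is locally absolutely continuous. Differentiation gives, for almost every $x$,

$$\frac{dV}{dx}=-\alpha^2x^{-1-\alpha}\int_0^xy^{\alpha-1}(w^*(y)-w^*(x))\,dy=-\alpha^2x^{-1-\alpha}\,\Psi(w^*(x)).$$

Thus $\int_0^{x_0}\gamma_*(x)x^{-1-\alpha}\,dx\le1/(\alpha^2\mu)$. The integral over $(x_0,\delta)$ is finite because $\gamma$ is bounded.

(iii) In view of (i), it suffices to show that $J(\tau)<\infty$ for the point $\tau$ of (ii); note that this point is positive for a late cascade. If $\gamma$ were nonincreasing to the right of $\tau$, it would be bounded away from zero on a short interval $(\tau,\tau+\delta)$, contradicting (ii). So $\gamma$ is nondecreasing on some such interval. Then $\gamma_*(x)=\gamma(\tau+x)$ a.e., and (ii) gives $J(\tau)<\infty$. ∎

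*Remark.* Let $\kappa=1$, and suppose $1/\gamma$ is integrable. Every rearrangement in (ii) then satisfies $x/\gamma_*(x)\le\int_0^Tdt/\gamma$. The integral in (ii) diverges, so there is no cascade. Integrability of $1/\gamma$ is far from necessary, however. For $T=1/2$ and $c=(c_1,1)$, Theorems 7 and 9 give the following.

| $c_1(t)$ | Saddle-point multipliers for all problems | Pointwise multipliers for all problems |
|---|---|---|
| $t/\log(1/t)$ | yes | yes |
| $t/\log^2(1/t)$ | no | yes |
| $(T-t)^2$ | yes | yes |
| $t^2$ | no | yes |
| $(t-T/2)^2$ | no | no |

The third and fourth entries have the same distribution function. Hence no condition on the distribution of $\gamma$ alone, such as integrability of some function of $\gamma$, can replace (a) in Theorem 7. By Theorem 3, each of the five functions gives saddle points for all problems in which it is the only right-hand side.

*Example 3 (continuous data).* Let $T=1$, $\kappa=1$, and $c=(t^3,1)$. Lemma 8 with $a(s)=2s$ and $b=\gamma=t^3$ shows that (5) can be satisfied with $K(s,t)=2s$. Here $\beta=t^2+t^3$ and $\sigma=t/(1+t)$. The construction for (d) in Theorem 7 uses only (5), and it gives the following problem. Maximize $\int_0^1(z_1+z_2)\,dt$ over $z\ge0$ subject to $z_2(t)\le1$ and

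$$z_1(t)\le t^3+\int_0^t\min\left\{\frac{2z_1(s)}{s+s^2},\ \frac{2s(1+2s)}{1+s}\,z_2(s),\ 4s\right\}ds.$$

The integrand, taken to be $0$ at $s=0$, is jointly continuous on $[0,1]\times R^2_+$ and does not depend on $t$. The sign conditions of [11, Theorem 6] hold, and so does Karlin's qualification. The solution is $\bar z=(t^2+t^3,1)$. It has a pointwise multiplier, by Theorems 5 and 9. It has no measurable saddle-point multiplier of either Kuhn-Tucker or Fritz John type.
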